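# The Price of Convexity in Trajectory Advantage Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that offline path learning does not reduce to a small, well-conditioned convex regression, even under a linear advantage model. On instances of length $T$ that are solved by $T$ linear regressions, any $k$ successive convex regressions need either $\exp(\Omega(T\log T))$ parameters or excess risk $\exp(-\Omega(T\log T/k))$. The bound is unconditional, and both exponents are tight.

## 1 Introduction

We study how far offline path learning (PL) can be reduced to regression. The task is to find a path of high yield in a set $\Psi$ of length-$T$ action sequences, given logged paths and their noisy yields. Miyaguchi [Miy25] proposed trajectory advantage regression (TAR), which fits the yield by a sum of nonpositive advantages and then builds a path greedily. That paper stresses that a single regression is easy to optimize, and asks whether other formalisms of reinforcement learning (RL) lead to similar reductions.

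The TAR objective is convex when its model is affine in the parameter. The usual linear model of advantages is not affine, because it subtracts a maximum over actions. We ask whether some other parametrization or loss can restore convexity at a moderate cost.

The answer is negative. We construct PL instances, in the deterministic setting of [Miy25], that each of the following methods solves. Here *tolerance* is the excess risk to which a $[0,1]$-valued loss must be minimized.

| Method | Convex | Regressions | Parameters | Tolerance |
|---|---|---|---|---|
| TAR with the linear advantage model | **no** | $1$ | $\mathrm{poly}(T)$ | $1/\mathrm{poly}(T)$ |
| Backward least squares | yes | $\boldsymbol{\Theta(T)}$ | $\mathrm{poly}(T)$ | $1/\mathrm{poly}(T)$ |
| Weighted sum of the backward losses | yes | $1$ | $\mathrm{poly}(T)$ | $\boldsymbol{\lvert\Psi\rvert^{-O(1)}}$ |
| Tabular likelihood | yes | $1$ | $\boldsymbol{2\lvert\Psi\rvert}$ | $1/\mathrm{poly}(T)$ |

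Our main theorem shows that each bold entry is unavoidable if the other three entries of its row are kept, up to a constant in the count or the exponent. It covers all bounded convex losses, all convex constraint sets and all ways of turning the fitted parameters into a path.

Section 2 sets up the problem. Section 3 builds the instances and establishes the table, and Section 4 proves the lower bound. Earlier work is discussed in Section 5, and Section 6 closes with limitations and open questions.

## 2 Preliminaries

For $I\subset[b]:=\{1,\dots,b\}$ and $u\in\{\pm1\}^b$, let $\chi_I(u):=\prod_{i\in I}u(i)$. These *characters* form an orthonormal basis under the uniform distribution.

**Offline PL.** We take $\Psi=\mathcal A_1\times\dots\times\mathcal A_T$ with known finite action sets, and omit the end marker. An instance consists of a yield function $J:\Psi\to[0,1]$ and a logging distribution $P_\Psi$, both unknown. A sample is $z=(\psi,y)$ with $\psi\sim P_\Psi$ and $y\sim\mathrm{Bernoulli}(J(\psi))$. The *regret* of a path is $J^*-J(\psi)$, where $J^*:=\max J$.

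**Advantages and TAR.** Let $V^*(s)$ be the largest yield of a path with prefix $s$, and let $A^*(s,a):=V^*(s\oplus a)-V^*(s)$. Then
$$J(a^T)=J^*+\sum_{t=1}^TA^*(a^{t-1},a_t).$$
Conversely, suppose $J=c+\sum_tA$ with $\max_aA(s,a)=0$ for every $s$. Any prefix can then be completed at no further loss, so $c=J^*$ and $A=A^*$.

TAR uses a model $V_\theta(a^t)=c_\theta+\sum_{i\le t}A_\theta(a^{i-1},a_i)$ with $A_\theta\le0$. It minimizes
$$\mathbb E_{s\sim P_0}[V_\theta(s)]+\frac\lambda2\,\mathbb E\big[(y-V_\theta(\psi))^2\big]\qquad\text{subject to }V_\theta\ge0,\tag{1}$$
where $P_0$ is a distribution over prefixes.

**Linear advantage model.** Given known features $\phi(s,a)\in\mathbb R^d$ and one vector $v_t$ per step, set
$$A_v(s,a):=\langle v_t,\phi(s,a)\rangle-\max_{a'\in\mathcal A_t}\langle v_t,\phi(s,a')\rangle,\qquad |s|=t-1.\tag{2}$$
This model is standard in the study of treatment regimes [Mur03, Rob04]. A *greedy path* of $v$ takes an action with $A_v=0$ at every step.

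**Convex regression schemes.** A *convex loss of dimension $D$* consists of a nonempty convex set $\Theta\subset\mathbb R^D$ and a function $\ell(\theta,z)\in[0,1]$ that is convex in $\theta\in\Theta$ for every $z$. Its risk under a sample distribution $P$ is $R_P(\theta):=\mathbb E_{z\sim P}[\ell(\theta,z)]$. An answer $\theta$ is *$\delta$-admissible* if $R_P(\theta)\le\inf_\Theta R_P+\delta$.

A *$(k,D)$-scheme* poses $k$ convex losses of dimension at most $D$, one after another, and receives an answer to each. A loss may depend on the earlier answers. The scheme then outputs a path, which may be any function of the answers. It learns about the instance only through these answers, but its computation is unlimited. It *has regret $\epsilon$ at tolerance $\delta$* if every run with $\delta$-admissible answers outputs a path of regret at most $\epsilon$.

For example, suppose $V_\theta\in[0,1]$ is affine in $\theta$ on a convex set. Then (1), divided by $1+\lambda/2$, gives a scheme with $k=1$. The definition also allows auxiliary variables, convex regularizers and exponentially many constraints. Finally, $N$ regressions run in parallel can be averaged into one, with dimension $ND$ and tolerance $\delta/N$.

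## 3 Chained-Key Instances

In this section, we construct the instances and show that they are easy in each of the four senses above. Each parameter vector encodes a secret key. The logging distribution hides the effect of each action behind the advantage of the next one, and removing that advantage requires the next step's key.

Fix an integer $L\ge8$ and put
$$T:=17L+1,\qquad b:=16L\lceil\log_2L\rceil,\qquad \kappa:=\frac1{2L^3},\qquad\alpha:=\frac1{6Lb^2}.$$
Let $\mathcal I$ consist of the subsets of $[b]$ of size at most two, and let $d:=|\mathcal I|$. An instance is indexed by *keys* $u=(u_0,\dots,u_L)$ with $u_l\in\{\pm1\}^b$. Its true parameters are $w_l:=(\chi_I(u_l))_{I\in\mathcal I}\in\{\pm1\}^d$.

**Paths.** Each of the first $16L$ actions writes $\lceil\log_2L\rceil$ bits, and together they specify a set $x\subset[b]$. These steps have no parameters and zero advantage.

The remaining steps are called *levels* $L,L-1,\dots,0$, in this order. From now on we index parameters by level. The action at level $l\ge1$ passes a *tag* $\tau_{l-1}\in\{\pm1\}$ to the next level. With $N_x(u_l):=\#\{i\in x:u_l(i)=-1\}$, the actions are as follows.

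| Action | Available at | Score |
|---|---|---|
| probe $(I,e)\in\mathcal I\times\{\pm1\}$, with a freely chosen tag if $l\ge1$ | every level $l$ | $\alpha\kappa\,e\,\chi_I(u_l)$ |
| guess $j\in\{0,\dots,b\}$ | levels $l<L$ | $\alpha\,[2+\tau_l(-1)^j-2(N_x(u_l)-j)^2]$ |
| bet $e\in\{\pm1\}$ | level $L$ | $e\,u_L(1)/4$ |

Guesses and bets pass the tag $+1$. Every action set has size $O(T^2\log^2T)$, as does $\mathcal I$, and $\log|\Psi|=\Theta(L\log L)$.

**Features and yields.** Each score is a polynomial of degree at most two in $u_l$, whose coefficients depend only on the prefix and the action. Let $\phi(s,a)$ be its coefficient vector in the basis $(\chi_I)_{I\in\mathcal I}$. The score is then $\langle w_l,\phi(s,a)\rangle$.

The absolute coefficients of $N_x-j$ sum to at most $b$. A guess therefore has $\|\phi\|_1\le\alpha(3+2b^2)$, and
$$\|\phi\|_1\le\frac1{2L}\ \text{ at levels }l<L,\qquad\|\phi\|_1\le\frac14\ \text{ at level }L.\tag{3}$$

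Write $M_l(v_l):=\max_a\langle v_l,\phi(s,a)\rangle$ for the best score at level $l$. For $l<L$, it depends on the prefix only through $(x,\tau_l)$. Under $w_l$, the guess $j=N_x(u_l)$ scores at least $\alpha$, and every other action scores at most $\alpha$. Hence
$$M_l(w_l)=\alpha(2+p_l),\qquad p_l:=\tau_l\,\chi_x(u_l)\qquad(l<L).\tag{4}$$
At the top level, $M_L(w_L)=1/4$.

Define $J:=1+\sum A_w$. Advantages are at least $-1/2$ at level $L$, and at least $-\alpha(2b^2+2)\ge-1/(2L)$ at the other levels. Thus $J\in[0,1]$, $J^*=1$ and $A^*=A_w$. A path that does not place the winning bet $e=u_L(1)$ has regret at least $1/4-\alpha\kappa>1/5$.

**Logging.** The set $x$ is uniform. At each level, the logged action is an independent uniform probe $(I_l,e_l)$. Put $m_l:=e_l\chi_{I_l}(u_l)$. For $l\ge1$, an independent coin sets the tag $\tau_{l-1}$ so that $p_{l-1}=m_l$ with probability $(1+\kappa)/2$. Let $P_u$ be the resulting sample distribution.

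By (4), a logged path has yield
$$J=\frac34-2\alpha L+\alpha\kappa m_0+\alpha\sum_{l=1}^L(\kappa m_l-p_{l-1})\ \in\Big[\frac12,\frac34\Big].\tag{5}$$
The logged feature $\phi_l$ at level $l$ has mean zero given the prefix. Its covariance is $\sigma^2$ times the identity, where $\sigma^2:=\alpha^2\kappa^2/d$. So the data cover all feature directions equally.

We now show that the parameters can be estimated one level at a time, starting from the end of the path, and that errors only add up. Let $W:=[-2,2]^d$. For $v\in W^{L+1}$, write $A_{v,j}$ for the advantage (2) at level $j$ of the sampled path, and define
$$r_l(v):=y-\langle v_l,\phi_l\rangle-\sum_{j<l}A_{v,j}.$$
For $\epsilon\in(0,1]$, put $\delta_\epsilon:=(\epsilon\alpha\sigma)^2=\epsilon^2/\mathrm{poly}(T)$.

**Lemma 1 (Backward regression).** *Suppose that, for every $l$, the risk $\mathbb E[r_l(v)^2]$ is within $\delta_\epsilon$ of its minimum over $v_l\in W$, the other vectors being fixed. Then $\sum|A_v-A^*|\le\epsilon$ along every path. In particular, greedy paths of $v$ have regret at most $\epsilon$.*

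*Proof.* Up to a term free of $v_l$, the risk is $\sigma^2\|v_l-G_l\|_2^2$, where
$$G_l:=\sigma^{-2}\,\mathbb E\Big[\phi_l\Big(J-\sum_{j<l}A_{v,j}\Big)\Big].$$
Substitute $J=1+\sum_j(\langle w_j,\phi_j\rangle-M_j(w_j))$. The sign $e_l$ is independent of the collection formed by $x$, $I_l$, the other pairs $(I_j,e_j)$, and all tags except $\tau_{l-1}$. Therefore $G_0=w_0$, and for $l\ge1$,
$$G_l=w_l+\sigma^{-2}\,\mathbb E\big[\phi_l\,\big(M_{l-1}(v_{l-1})-M_{l-1}(w_{l-1})\big)\big].$$

The pair $(m_l,p_{l-1})$ consists of uniform signs with correlation $\kappa$, and it is independent of $(x,I_l)$. This gives
$$\mathbb E[\phi_l\mid x,\tau_{l-1}]=\sigma^2p_{l-1}w_l/\alpha.$$
For $l<L$, let $\Gamma_l(v_l):=\mathbb E[p_lM_l(v_l)]/\alpha$. By (4), $\Gamma_l(\zeta w_l)=\zeta$ for all $\zeta\ge0$. By (3), $\Gamma_l$ is $3b^2$-Lipschitz in the sup norm. We obtain
$$G_l=\zeta_lw_l,\qquad\zeta_0=1,\quad\zeta_{l+1}=\Gamma_l(v_l).$$

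We claim that $|\zeta_l-1|\le l\epsilon/(2L)$. If this holds for $l$, then $G_l\in W$, so the hypothesis gives $\|v_l-\zeta_lw_l\|_\infty\le\epsilon\alpha$. For $l<L$ it follows that $|\zeta_{l+1}-\zeta_l|\le3b^2\epsilon\alpha=\epsilon/(2L)$. This proves the claim by induction.

Hence $\|v_l-w_l\|_\infty\le\epsilon/2+\epsilon\alpha\le2\epsilon/3$. By (3), the advantage errors along a path sum to at most $2\cdot\frac34\cdot\frac{2\epsilon}3=\epsilon$. ∎

**Proposition 2 (Upper bounds).** *The following hold on every instance.*

*(a) Consider TAR with model (2), $c\in[0,1]$, $v\in W^{L+1}$, any $P_0$, and $\lambda=4/\delta_\epsilon$. If a feasible parameter brings (1) within $1$ of its minimum, then its greedy paths have regret at most $\epsilon$.*

*(b) For $1\le k\le L+1$, let $g:=\lceil(L+1)/k\rceil$. There is a $(k,dg)$-scheme with regret $\epsilon$ at tolerance $\frac12(\delta_\epsilon/50)^g$.*

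*(c) There is a $(1,2|\Psi|)$-scheme with regret $\epsilon$ at tolerance $\mathrm{poly}(\epsilon/T)$.*

*Proof.* (a) The true parameter is feasible, and the first term of (1) lies in $[0,1]$. So $\Delta:=J-V_\theta(\psi)$ satisfies $\mathbb E[\Delta^2]\le4/\lambda=\delta_\epsilon$. Since $\phi_l$ is centered given the prefix, $\mathbb E[\phi_l\Delta]=\sigma^2(G_l-v_l)$. Bessel's inequality gives $\sigma^2\|G_l-v_l\|_2^2\le\delta_\epsilon$, and Lemma 1 applies.

(b) Each $-A_{v,j}$ is convex in $v$. By (3), $1+r_l$ is therefore a convex function with values in $[1/2,9/2]$. Thus $\ell_l:=(1+r_l)^2/25$ is a convex loss in $(v_0,\dots,v_l)$. Because $\mathbb E[r_l]$ does not depend on $v_l$, the excess risk of $\ell_l$ in $v_l$ is that of $r_l^2$ divided by $25$.

Split $0,\dots,L$ into at most $k$ consecutive groups of size at most $g$. Treat one group per round, freezing the earlier answers. With $\eta:=\delta_\epsilon/50$, the group starting at level $l$ uses the loss $\frac12\sum_{i\ge0}\eta^i\ell_{l+i}$, summed over the group.

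Take an admissible answer and replace only $v_{l+i}$ by a minimizer of the risk of $\ell_{l+i}$. Earlier terms are unchanged, and the risk of each later $\ell_j$ changes by at most $1$. The excess risk of $\ell_{l+i}$ at the answer is therefore at most
$$\eta^{-i}\Big(\eta^g+\sum_{j=i+1}^{g-1}\eta^j\Big)\le2\eta=\delta_\epsilon/25.$$
Lemma 1 applies again.

(c) By (5), all the $P_u$ have the same support, and each point of it has probability at least $(1-\kappa)^L/(4|\Psi|)\ge1/(8|\Psi|)$. Let $\Theta$ be their convex hull. Use the loss $-\log\theta(z)/\log(8|\Psi|)$ on the support, and $0$ elsewhere.

By Pinsker's inequality, an admissible $\theta$ is within total variation $\sqrt{\delta\log(8|\Psi|)/2}$ of $P_u$. Now simulate (b) with $k=L+1$, answering each round with an exact minimizer under the distribution $\theta$. These answers have excess risk at most $\sqrt{2\delta\log(8|\Psi|)}$ under $P_u$. This is below $\delta_\epsilon/100$ for a suitable $\delta=\mathrm{poly}(\epsilon/T)$. ∎

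## 4 Lower Bound for Convex Regression

We show that any convex loss of moderate dimension has a near-minimizer that depends on only a few new keys. The near-minimizer is obtained by averaging the minimizers over all later keys.

The obstacle is that these minimizers belong to different distributions, so Jensen's inequality does not apply directly. The next lemma overcomes this when the distributions differ from a common one in nearly orthogonal directions. It requires no smoothness or Lipschitz bound. Norms of functions of $u$ are taken under the uniform distribution.

**Lemma 3 (Jensen's inequality across instances).** *Let $u$ be uniform on a finite set. Let $Q_u$ and $Q$ be distributions on a finite set such that, for some $\rho>0$ and every real function $f$,*
$$\sum_z\big|\mathbb E_u\big[f(u)\,(Q_u(z)-Q(z))\big]\big|\le\rho\|f\|_2.\tag{6}$$
*Then, for every convex loss of dimension $D\ge1$ and every map $u\mapsto\theta(u)\in\Theta$ with mean $\bar\theta$,*
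$$R_Q(\bar\theta)\le\mathbb E_u\big[R_{Q_u}(\theta(u))\big]+6D\rho^{2/3}.$$

*Proof.* The point $\bar\theta$ lies in the relative interior of the convex hull of the $\theta(u)$. The restriction of $\ell(\cdot,z)$ to this hull therefore has a subgradient $g_z$ at $\bar\theta$. Define
$$F_z(u):=\ell(\bar\theta,z)+\langle g_z,\theta(u)-\bar\theta\rangle\le\ell(\theta(u),z)\le1.$$
Since $\mathbb E_u[F_z]=\ell(\bar\theta,z)\ge0$, we have $\|F_z\|_1\le2$.

All the $F_z$ lie in one function space of dimension $D'\le D+1$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Applying it with the norm $\|\cdot\|_1$, we can write $F_z=\sum_ic_{z,i}f_i$ with $\|f_i\|_1=1$ and $|c_{z,i}|\le2$.

For $K>0$, let $U:=\{u:\max_i|f_i(u)|\le K\}$. Then $\Pr(U^c)\le D'/K$ and $\|f_i1_U\|_2\le\sqrt K$. Consequently,
$$\begin{aligned}
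\mathbb E_u\big[R_{Q_u}(\theta(u))\big]&\ge\sum_z\mathbb E_u\big[1_UF_z\,Q_u(z)\big]&&(\because\ell\ge0,\ \ell\ge F_z)\\
&\ge\sum_zQ(z)\,\mathbb E_u[1_UF_z]-2D'\rho\sqrt K&&(\because(6)\text{ for each }f_i1_U)\\
&\ge R_Q(\bar\theta)-D'/K-2D'\rho\sqrt K.&&(\because F_z\le1)
\end{aligned}$$
Take $K=\rho^{-2/3}$ and use $3D'\le6D$. ∎

To apply the lemma, we embed $P_u$ in a family where the link between each pair of adjacent keys has its own strength. Identify a logged sample with the tuple $(x,(I_l,e_l)_{l\le L},(\tau_l)_{l<L},Y)$, where $Y:=2y-1$. For $\beta\in[0,1/2]^L$ and $1\le j\le L$, put
$$B_j:=\begin{cases}1+\beta_jm_jp_{j-1}&(I_j\ne\emptyset)\\1+\kappa m_jp_{j-1}&(I_j=\emptyset).\end{cases}$$
Let $\mu:=\frac12-4\alpha L+2\alpha\kappa m_0$ and $\gamma:=2\alpha(1-\kappa^2)$. For $1\le l\le L$, define $P^l_{u,\beta}$ by the following density with respect to the uniform distribution on tuples:
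$$\Big(\prod_{j=1}^lB_j\Big)\Big(1+Y\mu-Y\gamma\sum_{j=1}^l\frac{p_{j-1}}{B_j}\Big).\tag{7}$$

We use three properties of this family.

1. It consists of probability distributions. The density is nonnegative because $B_j\ge1/2$ and $|\mu|+2\gamma L\le1$. Averaging first over $Y$ and then over the tags gives $1$.
2. The density is affine in each $B_j$, and hence in each $\beta_j$ separately.
3. For $\boldsymbol\kappa:=(\kappa,\dots,\kappa)$, we have $P^L_{u,\boldsymbol\kappa}=P_u$. Indeed, the first factor of (7) is the density of the logged path. The second equals $1+Y(2J-1)$, by (5) and the identity $(\kappa m-p)(1+\kappa mp)=-(1-\kappa^2)p$ for signs $m,p$.

**Lemma 4 (Later links are hidden).** *Fix $1\le l\le L$, the keys $u_0,\dots,u_{l-1}$, and $\beta$. Let $u_l,\dots,u_L$ be independent and uniform. Every function $f$ of these keys satisfies*
$$\sum_z\big|\mathbb E\big[f\cdot\big(P^L_{u,\beta}(z)-P^l_{u,\beta}(z)\big)\big]\big|\le\rho\|f\|_2,\qquad\rho:=2^{L+1-b/2}.$$

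*Proof.* Fix every component of the sample except $x$. Expand the density of $P^L_{u,\beta}$ as a multilinear polynomial in $m_1,\dots,m_L,p_0,\dots,p_{L-1}$. Its coefficients depend neither on $x$ nor on the random keys. Their absolute values sum to at most
$$(3/2)^L(1+|\mu|+\gamma L)\le2^{L+1}.$$

Setting $p_l=\dots=p_{L-1}=0$ gives the density of $P^l_{u,\beta}$. So every monomial of the difference contains some $p_j$ with $j\ge l$. As a function of the random keys, such a monomial is a character up to sign. Its factor on $u_j$ is $\chi_{x\triangle I_j}$ if $m_j$ occurs in the monomial, and $\chi_x$ otherwise. In both cases, distinct values of $x$ give distinct characters.

By Parseval's identity and the Cauchy–Schwarz inequality, the average over $x$ of $|\mathbb E[f\cdot\text{monomial}]|$ is at most $2^{-b/2}\|f\|_2$. Sum over the monomials and average over the other components of the sample. ∎

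Since $2^{-b/2}\le L^{-8L}$ and $2^{L+1}\le L^{L/2}$, we have $\rho^{2/3}\le L^{-5L}$.

The next lemma is the heart of the argument. It says that the value of looking $q$ keys ahead decays exponentially in $q$, although all links of the chain are equally strong.

**Lemma 5 (Progress of one regression).** *Let $h\ge0$, $q\ge1$ and $h+q\le L$. Fix $u_0,\dots,u_h$, and let the other keys be independent and uniform. For every convex loss of dimension $D\ge1$, there is an answer $\hat\theta(u)$, depending only on $u_0,\dots,u_{h+q-1}$, such that*
$$\mathbb E_u\Big[R_{P_u}(\hat\theta(u))-\inf_\Theta R_{P_u}\Big]\le(2\kappa)^q+8D\rho^{2/3}.$$

*Proof.* Choose $\theta(u)$ with excess risk at most $\rho^{2/3}$ under $P_u$. For $h<l\le h+q$, define
$$\theta_l:=\mathbb E[\theta(u)\mid u_0,\dots,u_{l-1}]\in\Theta.$$
We show that one of these candidates works.

Let $\beta(l)$ equal $0$ in coordinate $l$, equal $1/2$ in coordinates $l+1,\dots,h+q$, and equal $\kappa$ elsewhere. Write $\kappa=(1-2\kappa)\cdot0+2\kappa\cdot\frac12$, and use the affineness of (7) in the coordinates $h+q,\dots,h+1$ in turn. This gives
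$$P_u=\sum_{l=h+1}^{h+q}\omega_l\,P^L_{u,\beta(l)}+(2\kappa)^qP'_u,\qquad\omega_l:=(1-2\kappa)(2\kappa)^{h+q-l}.\tag{8}$$
Here $P'_u$ is the distribution with all $q$ of these coordinates equal to $1/2$.

Let $Q^{(l)}:=P^l_{u,\beta(l)}$. Its density involves $m_l$ only when $I_l=\emptyset$, and then $m_l=e_l$. So $Q^{(l)}$ depends only on $u_0,\dots,u_{l-1}$. Moreover, the average of $P^l_{u,\boldsymbol\kappa}$ over $u_l$ equals $Q^{(l)}$. This holds because $u_l$ enters that density only through $B_l$, and $m_l$ averages to zero when $I_l\ne\emptyset$.

Condition on $u_0,\dots,u_{l-1}$, and average over the remaining keys. Lemma 4 with $f=1$ and $\beta=\boldsymbol\kappa$ gives
$$\mathbb E\big[R_{P_u}(\theta_l)\big]\le R_{Q^{(l)}}(\theta_l)+\rho.$$
Lemma 4 with $\beta=\beta(l)$ verifies (6) for $Q_u=P^L_{u,\beta(l)}$ and $Q=Q^{(l)}$. Lemma 3 then gives
$$R_{Q^{(l)}}(\theta_l)\le\mathbb E\big[R_{P^L_{u,\beta(l)}}(\theta(u))\big]+6D\rho^{2/3}.$$

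Combine the two bounds, remove the conditioning, and sum with weights $\omega_l$. By (8) and $\ell\ge0$,
$$\sum_l\omega_l\,\mathbb E_u\big[R_{P_u}(\theta_l)\big]\le\mathbb E_u\big[R_{P_u}(\theta(u))\big]+7D\rho^{2/3}.$$
The weights sum to $1-(2\kappa)^q$, and risks are at most $1$. Hence the claim holds for $\hat\theta=\theta_l$, where $l$ minimizes $\mathbb E_u[R_{P_u}(\theta_l)]$. ∎

**Theorem 6.** *Let $1\le k\le L$, $D\le L^L$ and $\delta\ge L^{-L/k}$. For every $(k,D)$-scheme, at least a quarter of the instances admit a run in which all answers are $\delta$-admissible and the output has regret greater than $1/5$.*

*Proof.* Draw $u$ uniformly and put $q:=\lceil L/k\rceil$. Then $k(q-1)\le L-1$.

We construct answers such that the first $i$ of them depend only on $u_0,\dots,u_{i(q-1)}$. In round $i$, the loss is determined by the keys up to $h=(i-1)(q-1)$, and $h+q\le L$. Condition on these keys and answer as in Lemma 5. The run is defined in this way whether or not its answers are admissible, so the later keys remain uniform.

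The expected excess risk in each round is at most
$$L^{-3q}+8L^LL^{-5L}\le2L^{-3q}.$$
Since $\delta\ge L^{-q}$, Markov's inequality shows that some answer is inadmissible with probability at most $2kL^{-2q}\le2/L\le1/4$.

The output is independent of $u_L$, so it misses the winning bet with probability at least $1/2$. With probability at least $1/4$, it misses the bet and all answers are admissible. ∎

In other words, a single convex regression with up to $L^L=|\Psi|^{\Omega(1)}$ parameters can be within $L^{-L}$ of its optimal risk and still reveal nothing about the decisive action. The same holds for randomized schemes, by fixing their random seed.

Full support of $P_\Psi$, as assumed in [Miy25], does not help. Mixing $P_\Psi$ with the uniform distribution at an arbitrarily small weight $\iota$ changes every excess risk by at most $2\iota$.

Together with Proposition 2, the theorem determines the trade-off between the number of regressions and their tolerance.

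**Corollary 7.** *Let $\delta^*(k,D)$ be the supremum of the tolerances at which some $(k,D)$-scheme has regret $1/5$ on all the instances. For $1\le k\le L$ and $d(L+1)\le D\le L^L$,*
$$\log\frac1{\delta^*(k,D)}=\Theta\Big(\frac{\log|\Psi|}k\Big)=\Theta\Big(\frac{T\log T}k\Big).$$
*In particular, $\Theta(T)$ convex regressions are necessary and sufficient at polynomial dimension and inverse-polynomial tolerance. For one regression at inverse-polynomial tolerance, $|\Psi|^{\Theta(1)}$ parameters are necessary and sufficient.*

*Proof.* Theorem 6 gives $\delta^*\le L^{-L/k}$. Proposition 2(b) with $\epsilon=1/5$ gives $\delta^*\ge L^{-O(L/k)}$, since $g\le3L/k$. The necessity claims follow from Theorem 6. The sufficiency claims are Proposition 2(b) with $k=L+1$, and Proposition 2(c). ∎

## 5 Related Work

Modeling an outcome through per-step advantages goes back to Murphy [Mur03] and Robins [Rob04]. The backward procedure of Lemma 1 is an instance of their estimation approach. The statistical efficiency of trajectory-level regression is studied in [JRX25, RX26]. Known barriers for RL with linear features are statistical [WFK21] or rest on complexity assumptions [KLLM22]. The separations between RL and regression oracles in [GMR24, RF25] concern exploration and are cryptographic. Our instances can be solved with polynomial time and data, and our bound needs no such assumption.

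Lower bounds on the dimension of convex surrogates [RA16, FFW21] concern consistency as the excess risk tends to zero. On our instances, a convex loss of polynomial dimension does succeed once the excess risk is small enough. Osokin, Bach and Lacoste-Julien [OBL17] showed that particular consistent surrogates can require exponential accuracy. We adopt their view that this accuracy is what matters, and bound it for all convex losses and decoders at once.

The closest lower bounds are those of Feldman, Perkins and Vempala [FPV15] and Feldman, Guzmán and Vempala [FGV17]. They solve convex programs with statistical queries, and so rule out convex relaxations of problems that are hard for such queries. That method cannot prove Theorem 6, because computing $G_0,\dots,G_L$ solves our instances with $d(L+1)$ queries of inverse-polynomial tolerance. Nor is it enough to show that the queries must be adaptive, since a single convex program can itself require adaptive queries [DF20]. To our knowledge, Theorem 6 is the first exponential trade-off between dimension and accuracy that holds for all convex losses on a problem easy for statistical queries.

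Two ingredients are borrowed. Hiding one secret behind a parity of another follows the masked-parity problem of [KLN+11]. The Parseval estimate in Lemma 4 is the usual argument for parities [BFJ+94]. What makes them effective against convex losses is Lemma 3 combined with the decomposition (8).

## 6 Conclusion

We have shown that the single regression of TAR cannot in general be made convex, small and well conditioned at the same time, whichever formalism it is derived from. This already happens for deterministic paths, a correct linear advantage model and isotropic logged features. On our instances, merging backward regressions with geometric weights is optimal up to a constant in the exponent.

The lower bound concerns what a small excess risk guarantees. It does not exclude exact minimization, or an optimizer that favors particular near-minimizers. Our construction also uses polynomially many actions, and its data cover the feature directions rather than every action. It remains open whether the same rates hold for two actions per step, or when every action is logged with inverse-polynomial probability.
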